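# Worst-Case Risk Minimization over Finitely Many Distributions with Sublinear Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust training minimizes the worst reweighting of $S$ data distributions. Under a Polyak–Łojasiewicz (PL) condition on the weights, the convergence theorem for SharpDRO gives an $\epsilon$-stationary point after $O(\kappa^4\epsilon^{-4})$ samples. Later work reached $\kappa^{3/2}\epsilon^{-3}$ for strongly concave problems, with matching lower bounds when the dual dimension is unrestricted. We show that the reweighting problem needs only $\tilde O(\kappa^{\gamma}\epsilon^{-3}+\kappa^2\epsilon^{-2})$ queries, where $\gamma=(S-3)_+/(S+1)<1$, in every model dimension. The method searches over the possible errors of cheap risk estimates. We also prove that the exponent of $\kappa$ cannot be below $(S-5)_+/(S-1)$, so the optimal exponent is $1-4/S+O(S^{-2})$. Without the PL condition, the same method is optimal up to logarithms for every $S$.

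## 1. Introduction

A model trained on corrupted data should perform well at every corruption severity, including the rare ones. Given $S\ge2$ distributions with risks $c_s(\theta)=\mathbb E\,\ell_s(\theta;\xi)$, distributionally robust optimization solves

$$
\min_{\theta\in\mathbb R^d}\Big\{\mathbb L^*(\theta):=\max_{\omega}\mathbb L(\theta,\omega)\Big\},\qquad \mathbb L(\theta,\omega)=\sum_{s=1}^S\omega_sc_s(\theta)-h(\omega). \tag{1}
$$

Here $\omega$ ranges over the probability simplex. The known proper closed convex function $h$ encodes a penalty or an uncertainty set.

Huang et al. [1] introduced SharpDRO, whose distribution-aware version reweights $S=6$ severity levels in this way. Their main theorem assumes $l$-smooth sample losses, bounded variance, and a $\mu$-PL condition in $\omega$. With $\kappa=l/\mu$ and $N=MT$ samples, it gives $\mathbb E\|\nabla\mathbb L^*\|^2=O(\kappa^2/\sqrt N)$ at a random iterate. The dependence on $\kappa$ matters, since $\mu$ must be small when (1) is close to an unpenalized maximum.

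That analysis treats $\omega$ as an abstract variable. In (1), however, the only quantities needed to high accuracy are the $S-1$ differences between the risks. It turns out to be cheaper to try all plausible values of these differences than to measure them accurately throughout training.

Our contributions are the following.

- We improve the rate to $\tilde O\big((\kappa^\gamma/N)^{2/3}+\kappa^2/N\big)$. The leading term is $\kappa^{2/7}N^{-2/3}$ for $S=6$, and is free of $\kappa$ for $S\le3$.
- For Moreau stationarity, we show that $\kappa$ can be capped at $\epsilon^{-2}$. The PL condition is therefore optional.
- We prove lower bounds against all randomized algorithms. Under PL, they match our leading term for $S\le3$, and match its exponent of $\kappa$ up to $O(S^{-2})$ in general. Without PL, they match for every $S$.

Section 2 reviews earlier methods. Section 3 presents the algorithm and theorems, and Section 4 compares the rates. All proofs are in the supplementary material.

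## 2. Stochastic Minimax Methods

**Gradient descent ascent.** For nonconvex–PL problems, Yang et al. [2] obtain $O(\kappa^4\epsilon^{-4})$ with alternating updates and $O(\kappa^2\epsilon^{-4})$ with proximal smoothing. The analysis in [1] uses their potential function. Ha [3] shows that plain stochastic descent ascent is suboptimal on this class.

**Variance reduction.** With mean-squared smoothness, $\epsilon^{-3}$ is attainable under PL, with a polynomial dependence on $\kappa$ [4]. For strongly concave problems, the best general bound is $O(\kappa^{3/2}\epsilon^{-3})$; see [6, Table 1]. Zhang, Wu and Yang [5] and Song and Xu [6] prove matching lower bounds for zero-respecting algorithms.

**Prox-linear methods.** Problem (1) is a convex function of a smooth expected mapping. Without smoothness of the outer function, Zhang and Xiao [7] and Tran-Dinh et al. [8] use $O(\epsilon^{-5})$ loss evaluations and $O(\epsilon^{-3})$ Jacobian evaluations.

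**Discussion:** The lower bounds in [5, 6] let the dual dimension grow, so they do not apply to a fixed $S$. We borrow the prox-linear step and the Taylor-corrected value estimate from [7], and nested variance reduction from [9]. Our lower bound uses the chain function and random rotation of Carmon et al. [10], and the Bernoulli masking of Arjevani et al. [11]. The gain in $\kappa$ comes from a recursive search over estimation errors.

## 3. Methodology

### 3.1. Problem Setting

A *query* evaluates all $S$ losses and their gradients at one point, on a fresh or previously drawn sample. We know $\Delta\ge\mathbb L^*(\theta_0)-\inf\mathbb L^*$ and the constants below.

**Assumption 1 (Bounded variance).** The quantities $\ell_s(\theta;\xi)$ and $\nabla\ell_s(\theta;\xi)$ are unbiased for $c_s(\theta)$ and $\nabla c_s(\theta)$. Each has mean squared error at most $\sigma^2$.

**Assumption 2 (Smoothness).** The sample losses are continuously differentiable, and
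$$\mathbb E\|\nabla\ell_s(\theta;\xi)-\nabla\ell_s(\theta';\xi)\|^2\le l^2\|\theta-\theta'\|^2.$$

**Assumption 3 (Growth).** For some $\mu\in[0,l]$ and all $\theta,\omega$,
$$\mathbb L^*(\theta)-\mathbb L(\theta,\omega)\ge\tfrac\mu2\operatorname{dist}\big(\omega,\arg\max\mathbb L(\theta,\cdot)\big)^2.$$

For objective (1), these follow from the assumptions of [1]. The noise in $\nabla_\omega$ is the noise in the loss values, and smoothness of every sample implies Assumption 2. The PL condition, in its unconstrained or constrained form, implies Assumption 3 [12, 13]. When $\mu=0$, Assumption 3 is vacuous and $\kappa=l/\mu=\infty$.

Since $\mathbb L^*$ may be nonsmooth, we also use the gradient norm of its Moreau envelope:
$$\mathcal G(\theta)=2l\|\theta-\theta^+\|,\qquad \theta^+=\arg\min_{\theta'}\big\{\mathbb L^*(\theta')+l\|\theta'-\theta\|^2\big\}.$$

### 3.2. Searching over the Estimation Error

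Our stationarity test needs the risk differences to accuracy about $\epsilon/\sqrt\kappa$. Tracking them that accurately leads to a cost of order $\kappa\epsilon^{-3}$. We keep coarser estimates and add a trial correction $g\in\mathbb R^{S-1}$.

For each correction, we descend until the corrected problem looks stationary. If this happens for all corrections, a few accurate measurements identify a truly stationary point. Otherwise the descent produces a long path, along which the true objective decreases.

Two rules make this work. First, changing $g$ can create fictitious progress, so we discard short path segments when we finish a region of corrections. Second, the estimation error drifts as the path grows, so we restart the search of a region when the path has moved too far.

### 3.3. Optimization

An *epoch* maintains a path $x_0,\dots,x_k$, where $k$ is the current index. Section A.2 specifies the parameters $D,J,p,q_i,R_i$ and the routine $\mathrm{Step}(g)$. This routine either appends a point to the path, or halts and stores a candidate solution.

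> **Algorithm 1.** Each epoch starts at index $0$ and calls $\mathrm{Search}(D,0)$.
>
> **$\mathrm{Search}(i,g)$**, a call of *order* $i$ with *center* $g$:
>
> 1. If $i=0$, repeat $\mathrm{Step}(g)$ until it halts.
> 2. If $i\ge1$, call $\mathrm{Search}(i-1,\,g+\varsigma R_i/2)$ for each $\varsigma\in\{\pm1\}^{S-1}$ in turn.
> 3. Cut the path back to the largest multiple of $2^{p+i}$ not exceeding $k$. The call is now *complete*.
>
> **Restart rule.** When a step creates index $k$, find the largest $i$ with $2^{q_i}\mid k$, if there is one.
>
> - If $i<D$, abandon the active call of order $i$ and its descendants. Launch it again from index $k$ with the same center.
> - If $i=D$, then $k=2^J$. Start a new epoch from $x_k$.
>
> **Output.** When the call of order $D$ completes, select a stored candidate as in Lemma A.5.

**Convergence Analysis:** Set
$$\gamma=\frac{(S-3)_+}{S+1},\qquad \underline\gamma=\frac{(S-5)_+}{S-1}.$$
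Let $\epsilon,\zeta\in(0,1)$. The notation $\tilde O$ hides constants depending on $l,\sigma$, a polynomial in $S$, and logarithms of the remaining parameters. Nothing depends on $d$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\mu>0$, and suppose $\|\nabla c_s-\nabla c_{s'}\|\le2l$ everywhere for all $s,s'$. There is an algorithm that makes*
$$\tilde O\big(\Delta\kappa^{\gamma}\epsilon^{-3}+\kappa^2\epsilon^{-2}\big)$$
*queries and returns $\hat\theta$ with $\|\nabla\mathbb L^*(\hat\theta)\|\le\epsilon$ with probability at least $1-\zeta$. The same bound suffices for $\mathbb E\|\nabla\mathbb L^*(\hat\theta)\|^2\le\epsilon^2$.*

The bound on gradient differences holds whenever $\nabla_\theta\mathbb L$ is $l$-Lipschitz in $\omega$, a property that the proof in [1] also uses. The next theorem does not need it.

**Theorem 2.** *Let Assumptions 1–3 hold with $\mu\ge0$, and put $\bar\kappa=\min\{\kappa,\epsilon^{-2}\}$. With probability at least $1-\zeta$, Algorithm 1 finds $\hat\theta$ with $\mathcal G(\hat\theta)\le\epsilon$ using*
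$$\tilde O\big(\Delta\bar\kappa^{\gamma}\epsilon^{-3}+\bar\kappa\epsilon^{-2}\big)$$
*queries.*

**Theorem 3.** *Fix $S\ge2$ and $l,\sigma>0$. There is $c_0>0$ such that the following holds for $\epsilon\le c_0\min\{1,\Delta\}$. Suppose a randomized algorithm with a budget of $N$ queries achieves $\mathcal G(\hat\theta)\le\epsilon$ with probability at least $2/3$ on every instance of Assumptions 1–3, in every dimension.*

*(a) If $\mu>0$ and $\epsilon\le c_0/\kappa$, then $N\ge c_0\Delta\kappa^{\underline\gamma}\epsilon^{-3}$.*

*(b) If $\mu=0$, then $N\ge c_0(\Delta\epsilon^{-3-2\gamma}+\epsilon^{-4})$.*

The instances for (a) are strongly concave in $\omega$ and satisfy the hypotheses of Theorem 1. Weak convexity gives $\mathcal G\le2\|\nabla\mathbb L^*\|$, so (a) also applies to the gradient norm.

## 4. Quantitative Comparisons

The table lists leading query complexities for fixed $l,\sigma,\Delta$, without logarithms.

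| Result | $\mu>0$, small $\epsilon$ | $\mu=0$ |
|---|---|---|
| SharpDRO [1] | $\kappa^4\epsilon^{-4}$ | not covered |
| Smoothed descent ascent [2] | $\kappa^2\epsilon^{-4}$ | not covered |
| Variance reduction, (strongly) concave; see [6] | $\kappa^{3/2}\epsilon^{-3}$ | $\epsilon^{-6}$ |
| Nonsmooth prox-linear [7, 8] | $\epsilon^{-5}$ | $\epsilon^{-5}$ |
| **Ours, $S\le3$** | $\epsilon^{-3}$ | $\epsilon^{-4}$ |
| **Ours, $S=6$** | $\kappa^{3/7}\epsilon^{-3}$ | $\epsilon^{-4}$ |
| **Ours, any $S$** | $\kappa^{\gamma}\epsilon^{-3}$ | $\epsilon^{-\max\{4,\,5-8/(S+1)\}}$ |
| **Our lower bound** | $\kappa^{\underline\gamma}\epsilon^{-3}$ | $\epsilon^{-\max\{4,\,5-8/(S+1)\}}$ |

In particular, the $\epsilon^{-4}$ complexity of [1] survives the removal of PL, up to logarithms, exactly when $S\le7$.

## 5. Conclusion

For the worst reweighting of finitely many distributions, the leading cost of stationarity is sublinear in the condition number. For $S\ge4$, the exact exponent between $\underline\gamma$ and $\gamma$ remains open.

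Our results concern the same worst-case risk $\mathbb L^*$ as the theorem of [1], but use a different algorithm, designed to minimize queries. They rely on the weighted form (1) and do not cover an arbitrary nonlinear dependence on $\omega$. The lower bounds are proved under mean-squared smoothness.

---

# Supplementary Material

Section A proves Theorems 1 and 2. Section B proves Theorem 3.

## A. Convergence Analyses

### A.1. Preliminaries

1. Let $\lambda=\max\{l,\sigma,\sigma^2/l\}$. Replace $\ell_s(\theta)$ by $\ell_s(\sqrt{\lambda/l}\,\theta)/\lambda$ and $h$ by $h/\lambda$. We may then take $l=\sigma=1$ and $\mu\le1$. The other parameters change by constant factors.

2. If $S=2$, add a duplicate distribution whose weight is constrained to be zero. Thus $m:=S-1\ge2$. With $\alpha:=1-\gamma=4/(m+2)$,
$$1\le1/\alpha\le m/2,\qquad 2+2\gamma=m\alpha\le m. \tag{2}$$

3. Let $H(v)=\max_\omega\{\langle\omega,v\rangle-h(\omega)\}$, so that $\mathbb L^*=H\circ c$. This function is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Its subdifferential is the set of maximizing weights, which is unchanged when a multiple of $\mathbf 1$ is added to $v$. Write $\pi v=(v_s-v_S)_{s<S}$.

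4. We call $(\theta,\omega)$ an *$(\epsilon,\tau)$-certificate* if $\|\nabla_\theta\mathbb L(\theta,\omega)\|\le\epsilon$ and $\omega\in\partial H(v)$ for some $v$ with $\|v-c(\theta)\|_\infty\le\tau$.

5. All means are estimated from fresh samples by the geometric median of means [14]. If $\mathbb E\|X-\mathbb EX\|^2\le r^2$, this estimates $\mathbb EX$ within $\delta$, with probability $1-\zeta'$, from $O((1+r^2/\delta^2)\log(2/\zeta'))$ samples.

### A.2. Update Rule

**Parameters.** Given targets $\epsilon^2\le\tau\le\epsilon\le1$, define
$$n=\lceil\log_2(\epsilon/\tau)\rceil,\quad D=\lfloor\alpha n\rfloor,\quad t=\lceil\log_2(D+1)\rceil,\quad J=\lceil\log_2(13/\epsilon)\rceil+t,$$
$$p=J-n-t\ge0,\qquad L=J+1,\qquad\eta=2^{-J},\qquad\tau_0=2^p\eta^2.$$
Then $\eta\le\epsilon/13$, $\eta^2\le\tau_0\le\tau/13$ and $2^D\tau_0\le\eta$. Also $1/\eta=\tilde O(1/\epsilon)$ and $1/\tau_0=\tilde O(1/\tau)$.

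For $0\le i\le D$ and $0\le j\le J$, set
$$q_i=J-\Big\lfloor\frac{D-i}{\alpha}\Big\rfloor,\quad R_i=\frac{\tau_0}{8L}\Big(\frac{2L}{L+1}\Big)^i,\quad r_j=2^j\eta,\quad\delta_j=\frac{\eta\,2^{-\gamma(j-p)_+}}{(9L)^4}.$$
The $q_i$ increase strictly and $q_0\ge J-n$, so
$$q_i\ge p+i+t. \tag{3}$$
We also have $\alpha(q_i-p)\le i+t+2$, $2^t\le2L$ and $2^iR_0/3\le R_i\le2^iR_0$. Hence
$$8Lr_{q_i}\delta_{q_i}=\frac{8L\tau_02^{\alpha(q_i-p)}}{(9L)^4}\le\frac{2^i\tau_0}{96L^2}\le\frac{R_i}{4L}. \tag{4}$$

**Estimator.** The *level* of an index $k>0$ is the largest $j$ with $2^j\mid k$. Index $0$ has level $J$. Let $T_k$ be the affine tangent map of $c$ at $x_k$. For $k<2^J$, we maintain an estimate $A_k$ of $T_k$.

At index $0$, estimate $T_0$ directly. Whenever an index $k$ of level $j<J$ is created, estimate the *increment* $T_k-T_{k-2^j}$ by querying each sample at both points. Add this estimate to $A_{k-2^j}$ to obtain $A_k$. We regard $T_0$ as an increment of level $J$.

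For each component of a level-$j$ increment, estimate its slope within $\delta_j$ and its value at $x_k$ within $r_j\delta_j$. Steps have length $\eta$, so for $j<J$ the two points are at most $r_j$ apart. By Assumption 2 and the integral Taylor formula, the sample slope and value have $L^2$ norms at most $r_j$ and $r_j^2/2$. For $j=J$, use Assumption 1 and $r_J=1$. The query cost is therefore
$$\tilde O(r_j^2/\delta_j^2)=\tilde O\big(4^{\,j+\gamma(j-p)_+}\big). \tag{5}$$

Write $G_k$ for the slope matrix of $A_k$, and $e_k=A_k(x_k)-c(x_k)$ for its value error.

**$\mathrm{Step}(g)$.** Put $v=A_k(x_k)+(g,0)$. Compute
$$u=\arg\min_{u'}\big\{H(v+G_ku')+\tfrac12\|u'\|^2\big\},$$
together with a multiplier $\omega\in\partial H(v+G_ku)$ satisfying $u=-G_k^\top\omega$. If $\|u\|\le4\eta$, halt and store $(x_k+u,\omega)$. Otherwise append $x_{k+1}=x_k+\eta u/\|u\|$.

### A.3. Useful Lemmas

**Lemma A.1 (Cost).** *Every epoch terminates and uses $\tilde O(\epsilon^{-2}(\epsilon/\tau)^{2\gamma})$ queries, whether or not its estimates are accurate.*

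*Proof.* Consider any finite initial part of the epoch. Let $M_i$ count the launches of calls of order $i$, including restarts. Let $N_j$ count the steps that create a multiple of $2^j$.

The quantity $\lfloor k/2^j\rfloor$ rises by one at each such step and never exceeds $2^{J-j}$. Completing a call of order $i$ lowers it by at most $2^{p+i-j}$, and leaves it unchanged if $p+i\le j$. Therefore
$$N_j\le2^{J-j}+\sum_{i>j-p}M_i2^{p+i-j}. \tag{6}$$
The algorithm also gives $M_D=1$ and $M_i\le2^mM_{i+1}+N_{q_i}$.

We prove $\hat M_i:=M_i/2^{m(D-i)}\le4$ by downward induction. Assume it for all orders above $i$. By (6), (2) and (3),
$$N_{q_i}\le2^{(D-i)/\alpha}+4\cdot2^{m(D+p-q_i)}\le2^{m(D-i)}\big(2^{-(D-i)}+4^{1-t}\big).$$
Thus $\hat M_i\le\hat M_{i+1}+2^{-(D-i)}+4^{1-t}$. Summing these inequalities gives $\hat M_i\le2+4D/(D+1)^2\le4$.

Now (6) yields
$$N_j\le2^{J-j}+8\cdot2^{mD}\cdot\begin{cases}2^{p-j},&j<p,\\2^{-m(j-p)},&j\ge p.\end{cases}$$
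Multiply by (5) and use $2+2\gamma\le m$. Each level costs $\tilde O(4^{J+\gamma(J-p)}+2^{mD}4^p)$. Since $mD\le(2+2\gamma)n$ and $p=J-n-t$, both terms are $\tilde O(4^{J+\gamma n})$. There are $L$ levels, which gives the stated cost. The bounds on all the counts also prove termination. ∎

In Lemmas A.2–A.5, assume that every estimate meets its prescribed accuracy.

**Lemma A.2 (Estimation error).** *Each row of $G_k-\nabla c(x_k)$ has norm at most $\eta$, and $\|e_k\|_\infty\le2L\delta_J$. If $k<k'<2^J$ lie on the current path and all indices in $(k,k']$ have level at most $j$, then*
$$\|e_{k'}-e_k\|_\infty\le4Lr_j\delta_j.$$

*Proof.* The map $A_k-T_k$ is a sum of increment errors, indexed by the binary prefixes of $k$, with at most one at each level. A level-$i$ error was created within distance $r_i$ of $x_k$. Its slope is at most $\delta_i$, so its value at $x_k$ is at most $2r_i\delta_i$. The first two claims follow because $\delta_i$ is nonincreasing and $r_i\delta_i$ is nondecreasing.

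For the last claim, $k$ and $k'$ share all increments of level above $j$. Since $\|x_{k'}-x_k\|\le2r_j$, each shared error changes by at most $2r_j\delta_j$. Each unshared error also contributes at most $2r_j\delta_j$. There are at most $2L$ terms in total. ∎

**Lemma A.3 (One step).** *Let $a=e_k+(g,0)$. If $\mathrm{Step}(g)$ appends a point, then*
$$H(c(x_{k+1})+a)\le H(c(x_k)+a)-\tfrac52\eta^2.$$
*If it halts and $\|\pi e_k+g\|_\infty\le\tau_0$, then it stores an $(\epsilon,\tau)$-certificate.*

*Proof.* Here $v=c(x_k)+a$. The subgradient inequality gives $H(v+G_ku)\le H(v)-\|u\|^2$. If $\|u\|>4\eta$, convexity then gives
$$H\big(v+G_k(x_{k+1}-x_k)\big)\le H(v)-4\eta^2.$$
Replacing the linear model by $c$ changes each coordinate by at most $\eta^2+\eta^2/2$. This proves the first claim.

If $\|u\|\le4\eta$, then $\|\nabla c(x_k+u)^\top\omega\|\le\|u\|+\eta+\|u\|\le9\eta\le\epsilon$. Moreover $\omega\in\partial H(v')$ for $v'=v+G_ku-a_S\mathbf 1$, and
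$$\|v'-c(x_k+u)\|_\infty\le\tau_0+4\eta^2+8\eta^2\le\tau.\qquad∎$$

**Lemma A.4 (Progress).** *If an epoch reaches index $2^J$, then $\mathbb L^*(x_{2^J})\le\mathbb L^*(x_0)-\eta$.*

*Proof.* On the final path, let $g_k$ be the correction used for the step from $x_k$ to $x_{k+1}$. Put $a_k=e_k+(g_k,0)$. Fix $0<k<2^J$ of level $j$, and let $I=(k-2^j,k+2^j)$. The endpoints of $I$ are consecutive multiples of $2^{j+1}$.

Rounding an index outside $I$ down to a multiple of a power of two never lands in $I$. So after leaving $I$, the algorithm can return to index $k$ only by creating it again. Hence the index stays in $I$ between the last creation of $x_k$ and the last creation of $x_{k+1}$.

During this period, no call of order $i$ with $p+i\ge j+1$ completes. By (3), no such call is abandoned either. Both steps therefore occur within one call of order $i=\min\{(j+1-p)_+,D\}$.

If $i=0$, then $g_k=g_{k-1}$. Otherwise both corrections lie within $\sum_{i'=1}^iR_{i'}/2\le2^iR_0$ of that call's center. In either case,
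$$\|g_k-g_{k-1}\|_\infty\le2^{j+2-p}R_0=\frac{2^j\eta^2}{2L}.$$
Together with Lemma A.2, this gives $\|a_k-a_{k-1}\|_\infty\le2^j\eta^2/L$. There are $2^{J-j-1}$ indices of each level $j<J$, so
$$\sum_{0<k<2^J}\|a_k-a_{k-1}\|_\infty\le\eta/2.$$
Also $\|a_k\|_\infty\le2^DR_0+2L\delta_J\le\eta/4$.

Sum Lemma A.3 along the path and use the Lipschitz property of $H$. The decrease in $\mathbb L^*$ is at least $\frac52\eta-\frac12\eta-2\cdot\frac14\eta\ge\eta$. ∎

**Lemma A.5 (Selection).** *If the call of order $D$ completes, then $\tilde O(\tau^{-2})$ further queries identify an $(\epsilon,\tau)$-certificate.*

*Proof.* A call of order $i$ starts at its parent's starting index, after a sibling completes, or at a restart. In each case its starting index $b$ is a multiple of $2^{p+i}$. The path is therefore never cut below $b$ during the call.

A call that completes creates no index of level $q_i$ or higher. By Lemma A.2 and (4), throughout such a call,
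$$\|\pi(e_k-e_b)\|_\infty\le R_i/(4L). \tag{7}$$

A completed call of positive order has a completed child for every sign vector. We descend through these calls, using their stored starting points and estimates. We maintain the invariant
$$\|\pi e_b+g\|_\infty\le R_i,$$
where $i,g,b$ are the order, center and starting index of the current call. It holds at the root by Lemma A.2 and (4).

If $i\ge1$, estimate $c(x_b)$ afresh to coordinatewise accuracy $R_0/(8L)$. This gives a vector $y$ with $\|y-\pi e_b\|_\infty\le R_0/(4L)$. Choose the completed child with center
$$g'=g-\tfrac12R_i\operatorname{sign}(y+g),$$
where $\operatorname{sign}(0)=1$. Checking each coordinate gives $\|\pi e_b+g'\|_\infty\le R_i/2+R_i/(4L)$. By (7), at the child's starting index $b'$,
$$\|\pi e_{b'}+g'\|_\infty\le R_i/2+R_i/(2L)=R_{i-1}.$$

At order $0$, the invariant and (7) give $\|\pi e_k+g\|_\infty\le2R_0\le\tau_0$ at the halting step. Lemma A.3 now applies. The selection takes $D$ measurements, each costing $\tilde O(\tau^{-2})$. ∎

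**Lemma A.6 (Certificates).** *Let $\omega\in\partial H(v)$ with $\|v-c(\theta)\|_\infty\le\tau$. Let $\omega^*$ be the maximizer of $\mathbb L(\theta,\cdot)$ nearest to $\omega$. Then*
$$\mathbb L^*(\theta)-\mathbb L(\theta,\omega)\le\min\{2\tau,\,2S\tau^2/\mu\},\qquad\|\omega-\omega^*\|_1\le2S\tau/\mu.$$
*If $\mu>0$, then $\mathbb L^*$ is differentiable, and $\nabla\mathbb L^*(\theta)=\nabla_\theta\mathbb L(\theta,\omega^*)$ for every maximizer $\omega^*$.*

*Proof.* Since $\omega$ is optimal for $v$,
$$\tfrac\mu2\|\omega^*-\omega\|^2\le\mathbb L^*(\theta)-\mathbb L(\theta,\omega)\le\langle\omega^*-\omega,c(\theta)-v\rangle\le\tau\|\omega^*-\omega\|_1.$$
The stated bounds follow from $\|\omega^*-\omega\|_1\le\min\{2,\sqrt S\|\omega^*-\omega\|\}$.

Now apply the gap bound at a nearby point $\theta'$, with $v=c(\theta)$. It gives $0\le\mathbb L^*(\theta')-\mathbb L(\theta',\omega^*)=O(\|\theta'-\theta\|^2)$, which proves the last claim. ∎

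### A.4. Theorems

**Proposition A.7.** *Under Assumptions 1 and 2, let $\epsilon^2\le\tau\le\epsilon\le1$. Algorithm 1 finds an $(\epsilon,\tau)$-certificate with probability at least $1-\zeta$, using*
$$\tilde O\big(\Delta\epsilon^{-3}(\epsilon/\tau)^{2\gamma}+\tau^{-2}\big)$$
*queries.*

*Proof.* Allow at most $\lfloor\Delta/\eta\rfloor+1$ epochs, and return the initial point if no root call completes. The counts in Lemma A.1 bound the number of mean estimates by a deterministic polynomial in $S,\Delta,1/\epsilon$. Divide the failure probability equally among them.

Each estimate uses fresh samples, so a union bound shows that all are accurate with probability at least $1-\zeta$. On this event, Lemma A.4 forces some root call to complete. Lemmas A.1 and A.5 give the certificate and the cost. ∎

**Proof of Theorem 2.** Apply Proposition A.7 with $\tau=\max\{\epsilon^2,\epsilon\sqrt{\mu/S}\}$, which has the stated cost. By Lemma A.6, the certificate $(\hat\theta,\hat\omega)$ satisfies $\mathbb L^*(\hat\theta)-\mathbb L(\hat\theta,\hat\omega)\le2\epsilon^2$. For any $\theta$ at distance $r$ from $\hat\theta$,
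$$\mathbb L^*(\theta)\ge\mathbb L(\theta,\hat\omega)\ge\mathbb L^*(\hat\theta)-2\epsilon^2-\epsilon r-r^2/2. \tag{8}$$
At $\theta=\hat\theta^+$, we also have $\mathbb L^*(\theta)+r^2\le\mathbb L^*(\hat\theta)$. Hence $r\le4\epsilon$ and $\mathcal G(\hat\theta)\le8\epsilon$. Replace $\epsilon$ by $\epsilon/8$. ∎

**Proof of Theorem 1.** Assume $\epsilon\le1/4$, and obtain $\hat\theta$ satisfying (8). Add $\|\theta-\hat\theta\|^2$ to every loss, and denote the new worst-case risk by $\Phi$. The maximizing weights and the gradient differences are unchanged. Every new risk is $1$-strongly convex, and Proposition A.7 applies after dividing the objective by $3$. By (8), $\Phi(\hat\theta)-\min\Phi\le\frac52\epsilon^2$.

For $i=0,1,\dots$, starting from the previous output, compute an $(\epsilon_i,\tau_i)$-certificate for $\Phi$, where
$$\epsilon_i=2^{-i}\epsilon,\qquad\tau_i=\max\{\epsilon_i^2,\mu\epsilon\}.$$
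Stop after the first run with $\tau_i=\mu\epsilon$. There are $O(\log(2/\mu))$ runs, each with $\epsilon_i^2\le\tau_i\le\epsilon_i$. Split the failure probability among these runs and the initial one.

By Lemma A.6 and strong convexity, every run before the last ends with suboptimality at most $\frac52\epsilon_i^2$. Thus run $i$ starts with gap at most $10\epsilon_i^2$. Its cost is $\tilde O(\tau_i^{-2})=\tilde O(\kappa^2\epsilon^{-2})$.

At the last output $\theta'$, Lemma A.6 and the bound on gradient differences give $\|\nabla\Phi(\theta')\|=O(S\epsilon)$. By strong convexity, $\theta'$ lies within $O(S\epsilon)$ of the minimizer $\hat\theta^+$, and hence within $O(S\epsilon)$ of $\hat\theta$. Therefore
$$\|\nabla\mathbb L^*(\theta')\|\le\|\nabla\Phi(\theta')\|+2\|\theta'-\hat\theta\|=O(S\epsilon).$$
Rescaling $\epsilon$ proves the high-probability claim.

For the expectation bound, note that every $\nabla c_s$ is within $O(1)$ of $\nabla\mathbb L^*$. A descent step from $\theta_0$ then shows that $\|\nabla\mathbb L^*(\theta_0)\|=O(1+\sqrt\Delta)$. Each epoch moves a distance $O(1)$, and the number of epochs is capped. So even on failure, the output gradient is bounded by a polynomial in the parameters. Taking $\zeta$ inverse-polynomially small finishes the proof. ∎

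## B. Lower Bounds

The auxiliary notation in this section is independent of Section A. Constants may depend on $S,l,\sigma$.

### B.1. Hard Instance

We build an instance whose smoothness and variance constants are $O(1)$. Multiplying the losses and $h$ by a small constant $\alpha_0$ gives the prescribed $l,\sigma$. Accordingly, put $\nu=5\epsilon/\alpha_0$, and let $\mu$ now denote the prescribed growth constant divided by $\alpha_0$.

**The chain.** Let $T=\lfloor c_1\Delta/\nu\rfloor$ for a small constant $c_1$. Following [10], put $z_0=1$ and
$$F(z)=\sum_{j=1}^T\big[\Psi(-z_{j-1})\Theta(-z_j)-\Psi(z_{j-1})\Theta(z_j)\big].$$
Here $\Theta(t)=\sqrt e\int_{-\infty}^te^{-r^2/2}\,dr$. The function $\Psi(t)$ is zero for $t\le1/2$ and equals $\exp(1-(2t-1)^{-2})$ otherwise. We use these facts from [10, Lemmas 1–3]:

- $F(0)-\inf F\le12T$ and $\|\nabla F\|\le23\sqrt T$.
- $\nabla F$ is Lipschitz with an absolute constant.
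- If $|z_T|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jF(z)|>1$.

Let $m=S-1$ and $\theta=(x,y)\in\mathbb R^{d'}\times\mathbb R^m$, with $\theta_0=0$. For uniformly random orthonormal vectors $u_1,\dots,u_T$, define
$$Q=230\sqrt T,\quad\bar x=\frac{x}{\sqrt{1+\|x\|^2/Q^2}},\quad z_j=\langle u_j,\bar x\rangle,\quad\hat F(x)=F(z)+\frac{\|x\|^2}{10}.$$
The map $x\mapsto\bar x$ is $1$-Lipschitz with second derivative $O(1/Q)$. Hence $\hat F$ is $O(1)$-smooth.

**The weights.** Let $v_1,\dots,v_S\in\mathbb R^m$ be the vertices of a regular simplex $P$, centered at zero, with inradius $2$. Put
$$h(\omega)=\frac\mu2\Big\|\sum_s\omega_sv_s\Big\|^2,\qquad H_0(v)=\max_{w\in P}\Big\{\langle w,v\rangle-\frac\mu2\|w\|^2\Big\}.$$
The function $h$ is $\mu$-strongly convex on the probability simplex, so Assumption 3 holds.

**Parameters.** Case I serves part (a) when $S\ge6$ and $\kappa$ exceeds a large constant. Case II serves part (b) when $S\ge4$. Case III serves all remaining cases.

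| Case | $E$ | $\varrho$ | $b$ | $\beta$ | $V(y)$ |
|---|---|---|---|---|---|
| I | $\mu^{-2/m}$ | $\frac{\sqrt\mu}{2\sqrt m\,E}$ | $\sqrt\mu$ | $\frac{\nu\sqrt\mu}{\varrho}$ | $\frac{\nu}{2\varrho}\lVert y\rVert^2-H_0(\sqrt\mu\,y)$ |
| II | $\nu^{-4/(S+1)}$ | $\nu$ | $\nu$ | $\nu$ | $0$ |
| III | $0$ | $1/8$ | $0$ | $0$ | $\lVert y\rVert^2/2$ |

For small $c_0$, we have $\nu\le\varrho\le1/8$ and $E\varrho\le1$. Set $q=(\nu/\varrho)^2$ and $B=\beta E\varrho$. In the three cases, $B/\nu$ equals $\mu^{1/2-2/m}$, $\nu^{1-4/(S+1)}$ and $0$. We may therefore assume that it is below any fixed constant.

**The losses.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$. Define
$$\phi_j(z)=\big(1-\chi(4z_{j-1})\big)\,\chi\Big(4\sum_{k=j}^T\big(1-\chi(8z_k)\big)^2\Big).$$
On the support of $\phi_j$, we have $|z_{j-1}|\ge1/4$ and the inner sum is at most $1/2$. It follows that the supports are disjoint and that the first two derivatives of $\phi_j$ are $O(1)$.

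Draw $a_1,\dots,a_T$ independently and uniformly from $[-E\varrho,E\varrho]^m$, and put $A(z)=\sum_ja_j\phi_j(z)$. The vectors $a_j,u_j$ specify the instance.

A sample is $\xi=(X_j,I_j)_{j\le T}$, with all coordinates independent given the instance. Here $X_j\in\{\pm1\}^m$ has mean $\beta a_j$, and $I_j\sim\mathrm{Bernoulli}(q)$. Define
$$\mathcal M=\sum_j\phi_j(z)\Psi(|z_{j-1}|)\big(\Theta(z_j)-\Theta(0)\big)\chi\Big(\frac{z_j}\varrho\Big)\Big[1-\frac{I_j}q\chi\Big(\frac{\|y-A(z)\|}{20\varrho}\Big)\Big],$$
$$\ell_s(x,y;\xi)=\nu\big(\hat F(x)+\mathcal M\big)+V(y)+\Big\langle v_s,\ by-\sum_jX_j\phi_j(z)\Big\rangle.$$
The mask $\mathcal M$ conceals the next direction $u_j$ unless $y$ is near $a_j$ and $I_j=1$. The worst-case risk is
$$\mathbb L^*=\nu(\hat F+\mathbb E\mathcal M)+W,\qquad W=V(y)+H_0\big(by-\beta A(z)\big).$$

### B.2. Useful Lemmas

**Lemma B.1 (Admissibility).** *Assumptions 1 and 2 hold with constants $O(1)$. Also $\|\nabla c_s-\nabla c_{s'}\|=O(1)$ and $\mathbb L^*(0)-\inf\mathbb L^*=O(\nu T)$.*

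*Proof.* At each point, at most one index $j$ contributes to $\mathcal M$. For $k=0,1,2$, the $k$th derivative of $\nu\mathcal M$ has norm $O(\nu\varrho^{1-k}(1+I_j/q))$. Its second moment is $O(\varrho^{4-2k})=O(1)$. Integrating the Hessian bound along segments gives mean-squared smoothness.

The term involving the $X_j$ is bounded together with its first two derivatives. The deterministic terms are $O(1)$-smooth, because $\nabla H_0$ is $1/\mu$-Lipschitz in Case I. Only the last term of $\ell_s$ depends on $s$, and its gradient is bounded.

Finally, $\hat F(0)-\inf\hat F\le12T$, $|\mathbb E\mathcal M|=O(1)$ and $W(0)-\inf W=O(B)$. ∎

**Lemma B.2 (No early stationary point).** *If $|z_T|<1$, then every subgradient of $\mathbb L^*$ has norm at least $\nu/4$.*

*Proof.* We first check, as in [10], that $\|\nabla\hat F\|\ge1/2$. The Jacobian of $\bar x$ is $(I-\bar x\bar x^\top/Q^2)/\sqrt{1+\|x\|^2/Q^2}$. If $\|x\|\ge Q/2$, then
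$$\|\nabla\hat F\|\ge23\sqrt T\,(1-2/\sqrt5)>1/2.$$
Otherwise choose $j$ with $|z_j|<1$ and $|\partial_jF|>1$. Then $|\langle u_j,\nabla\hat F\rangle|\ge0.95/1.12-1.12/5>1/2$.

Suppose $\|y-A\|<20\varrho$. Then $\mathbb E\mathcal M$ vanishes nearby. The $x$-component of every subgradient has norm at least $\nu/2-O(B)\ge\nu/4$.

Now suppose $\|y-A\|\ge20\varrho$. Since $\Psi\le e$ and $\Theta'\le\sqrt e$, we have $\|\nabla_y\mathbb E\mathcal M\|\le e^{3/2}/5<1$. It suffices to show that every $y$-subgradient of $W$ has norm at least $2\nu$.

In Case III, this gradient is $y$, and the claim is immediate. In Case II, each such subgradient lies on the boundary of $\nu P$, which has inradius $2\nu$.

In Case I, put $\lambda=\nu/\varrho\le1$, and let $\Pi$ be the projection onto $\sqrt\mu P$. Then
$$\nabla_yW=\lambda y+\Pi(y-\lambda A)-\Pi(y),\qquad\|A\|\le\sqrt\mu/2.$$
If $\|y\|\le\sqrt\mu$, this gradient equals $\lambda(y-A)$. Otherwise its norm is at least $\lambda(\|y\|-\|A\|)\ge\lambda\|y-A\|/3$. In both cases the norm exceeds $2\nu$. ∎

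### B.3. Proof of Theorem 3

**A simulated oracle.** Let $\ell^{(j)}$ denote the construction with its chain truncated at length $j$, keeping $Q$ unchanged. The simulation proceeds through stages $j=1,\dots,T$.

A query in stage $j$ is a *hit* if $\|y-a_j\|\le40\varrho$ and the queried sample has $I_j=1$. A hit is answered using $\ell^{(j)}$ and ends the stage. Any other query is answered using $\ell^{(j)}$ with $u_j$ replaced by zero. Among the variables with index $j$, this second answer depends only on $X_j$. Neither answer depends on variables with larger indices.

**Agreement with the true oracle.** Suppose a query in stage $j$ satisfies
$$|z_k|<\varrho\quad\text{for all }k\ge j. \tag{9}$$
Then $\ell=\ell^{(j)}$ near the query. Since $\Theta-\Theta(0)$ is odd, the dependence of $F$ on $z_j$ there is exactly
$$-\Psi(|z_{j-1}|)\big(\Theta(z_j)-\Theta(0)\big).$$
Wherever this term is nonzero, $\phi_j=1$ and $A=a_j$. If the query is not a hit, the $j$th term of $\mathcal M$ cancels it throughout a neighborhood. Thus the simulated and true answers agree whenever (9) holds.

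In the simulation, a query made in stage $j$ depends on the directions only through $u_1,\dots,u_{j-1}$. Given those directions, each later $u_k$ is uniform on the unit sphere of their orthogonal complement. Since $\|\bar x\|\le Q$, Markov's inequality shows that (9) fails at some query or at the output with probability at most
$$\frac{(N+1)TQ^2}{(d'-T)\varrho^2}.$$
Choose $d'$ so that this is at most $1/10$.

**The length of a stage.** Condition on the algorithm's seed, all the directions, and all instance and sample variables with index below $j$. Answer the first $n$ queries of stage $j$ as if none were a hit. This does not change the time of the first hit.

These queries reveal at most $n$ independent copies of $X_j$. If the copies consisted of fair signs, the queries would be independent of $a_j$ and of all the $I_j$. Each query would then be a hit with probability at most
$$p_*=q\min\{1,(40/E)^m\}.$$
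The actual signs have means of magnitude at most $B$. Given $a_j$, their joint law has Kullback–Leibler divergence at most $nmB^2$ from the fair law. By Pinsker's inequality, the stage ends within $n$ queries with probability at most
$$np_*+\sqrt{nmB^2/2}.$$
This is at most $1/10$ for $n=\lfloor c_2\min\{p_*^{-1},B^{-2}\}\rfloor$, with $c_2$ a small constant. Substituting the parameters gives
$$n=\Omega(\kappa^{1-4/m}\nu^{-2})\ \text{(I)},\qquad n=\Omega(\nu^{-2-2\gamma})\ \text{(II)},\qquad n=\Omega(\nu^{-2})\ \text{(III)}.$$

**The leading terms.** Suppose $N\le nT/2$. To finish all stages, the algorithm must finish at least $T/2$ of them within $n$ queries each. By Markov's inequality, this has probability at most $1/5$.

Hence, with probability at least $7/10$, the true and simulated runs agree and the output has $|z_T|<\varrho$. If this output had $\mathcal G\le\epsilon$ in the scaled instance, its proximal point would lie within $\epsilon/(2l)\le1/2$ and would have a subgradient of norm at most $\epsilon$. This contradicts Lemma B.2, because $\alpha_0\nu/4>\epsilon$.

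By averaging, some fixed instance defeats the algorithm with probability at least $7/10$. Therefore $N=\Omega(n\Delta/\epsilon)$. Since $1-4/m=(S-5)/(S-1)$, this proves (a) and the first term of (b).

**The remaining term.** Take $h=0$ and $\theta\in\mathbb R$. Let $\ell_1=\alpha_0(\nu\theta-X)$ and $\ell_s=-\ell_1$ for $s\ge2$. Here $X$ is a random sign with mean $\nu a$, and $a\in\{\pm\epsilon/l\}$.

Then $\mathbb L^*(\theta)=5\epsilon|\theta-a|$. The condition $\mathcal G(\hat\theta)\le\epsilon$ forces $|\hat\theta-a|\le\epsilon/(2l)$, and so determines the sign of $a$. The two sample laws have divergence $O(\epsilon^4)$. By Pinsker's inequality, success with probability $2/3$ requires $N=\Omega(\epsilon^{-4})$. Taking the larger of the two bounds completes (b). ∎
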